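\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Bs}{\mathbb{B}^{\sharp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\ls}{\triangleleft}
\newcommand{\Seg}{\mathrm{Seg}}
\newenvironment{pf}{\noindent{\bf Proof:}}{\ $\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{On the Convex Hull and the Carath\'eodory Number of an Idempotent and Non-Associative Convex Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briec extended $\mathbb B$-convexity to all of $\Real^n$ by means of an idempotent, symmetric and non-associative sum, and computed the resulting segments. We determine the convex hull of an arbitrary set in this structure. A point lies in the hull exactly when the set meets a system of $O(n^2)$ sectors, attached to a box and an ultrametric. The Carath\'eodory number, which is $n+1$ on each orthant, is shown to be exactly $\binom n2+2$ on $\Real^n$. Every hull is obtained in $O(\log n)$ rounds of taking segments. The hull of a finite set is compact and is a finite intersection of closed tropical half-spaces. Deciding membership in it is polynomially equivalent to solving mean payoff games.
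\end{abstract}

{\bf AMS:} 52A01, 52A35, 15A80

\section{Introduction}

Briec and Horvath \cite{bh} obtained $\mathbb B$-convexity by deforming linear convexity with the maps $\lambda\mapsto\lambda^{2p+1}$. The deformed hulls of a finite set $A$ have a Kuratowski-Painlev\'e upper limit $Co^\infty(A)$. On $\Real^n_+$ this leads to Max-Times convexity. There the hull is the set of convex combinations, and each of its points needs at most $n+1$ generators.

To get an algebraic theory on the whole space, Briec \cite{b15} used the limit $\boxplus$ of the deformed sums. For real numbers, $x\boxplus y$ is the argument of larger modulus if $|x|\neq|y|$, and is $\frac12(x+y)$ otherwise. On vectors it acts coordinatewise. A set $C\subset\Real^n$ is {\bf $\Bs$-convex}, or idempotent symmetric convex, if $x\boxplus ty\in C$ for all $x,y\in C$ and $t\in[0,1]$. It is proved in \cite{b15} that this amounts to $Co^\infty(\{x,y\})\subset C$ for all $x,y\in C$, and these segments are computed. Separation and polytopes were studied in \cite{b17,b19}. Recently, \cite{b25} gave a multiary formula for $Co^\infty(A)$ and showed that this set need not be $\Bs$-convex. So the limit construction does not give the hull $\Bs[A]$. The hull is a union over all ways of bracketing arbitrarily long sums. To our knowledge, no description of it was available, and no bound on the number of points or operations needed to produce one of its elements.

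We settle these questions.
\begin{itemize}
\item The hull of any set is described by explicit sectors (Theorem \ref{sector}). It is reached in $O(\log n)$ rounds of taking segments (Corollary \ref{rounds}).
\item The hull of a finite set is compact and has finite internal and external representations (Corollary \ref{MW}).
\item The Carath\'eodory number is $\binom n2+2$ for every $n\geq1$ (Theorem \ref{cara}).
\item Membership is polynomially equivalent to mean payoff games (Theorem \ref{mpg}).
\end{itemize}
The starting point is that the cancellations in any formula force the presence of two opposite corners of a box. Whether a corner is generated can be read on pairs of coordinates. Two opposite corners, in turn, allow one to pass to fewer coordinates.

Several ideas come from elsewhere. On $\{-1,0,1\}$, the sum $\boxplus$ is majority voting with abstentions, and Lemma \ref{major} is a form of Fishburn's pairwise condition for representative systems \cite{f71,f75}. We prove it by the argument of Baker and Pixley \cite{bp}. Sectors are the standard membership test in unsigned tropical convexity \cite{ds}. Two other signed tropical convexities are due to Loho and V\'egh \cite{lv} and to Loho and Skomra \cite{lsk}. We borrow the left sum from \cite{lsk}, and use its Minkowski-Weyl theorem in Corollary \ref{MW}.$b$. The link between tropical inequalities and games is taken from \cite{agg}; for the convexity of \cite{lv}, a similar link appears in that paper.

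Section 2 contains the algebraic lemmas. Section 3 describes the hull and its topology. Section 4 computes the Carath\'eodory number, and Section 5 deals with games.

\section{Algebraic Structure of the Generated Sets}

\subsection{Formulas and Homogenization}

All index sets are finite. For $x\in\Real^I$ and $B\subset I$, we write $x_B$ for the restriction of $x$, and likewise $X_B$ for a family $X$ of vectors. Families may have repeated members. We put $\|x\|=\max_k|x_k|$, $\one=(1,\dots,1)$ and $Q_I=[-1,1]^I$. The elements of $\{-1,1\}^I$ are the {\bf corners} of $Q_I$.

The operation $\boxplus$ is commutative and nondecreasing in each argument, and multiplication by real numbers distributes over it. Define the {\bf left sum}
$$x\ls y=x\boxplus(x\boxplus y).$$
In each coordinate it selects the first argument of largest modulus. Hence it is associative.

For $X\subset\Real^I$, let $\gen X$ be the smallest set that contains $X\cup\{0\}$ and is stable under $\boxplus$ and under scalars from $[0,1]$. Its elements are said to be {\bf generated} by $X$. They are the values of the {\bf formulas} over $X$: binary trees with inner nodes $\boxplus$ and leaves $tx$, where $t\in[0,1]$ and $x\in X\cup\{0\}$.

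If $X$ is finite, put $u(X)_k=\max_{x\in X}|x_k|$. Then $\gen X$ lies in the box $\{x:|x|\leq u(X)\}$. For $t\in[0,1]^X$, the family $tX=(t_xx)_{x\in X}$ is a {\bf reweighting} of $X$.

The operator $\gen\cdot$ commutes with restrictions. It also commutes with multiplication of the coordinates by nonzero reals, which we call {\bf normalization}. Thus notions and statements given for the cube apply to any box with positive sides.

For $x\in\Real^n$ put $\hat x=(1,x)$, the new coordinate having index $0$. For $S\subset\Real^n$ put $\hat S=\{\hat x:x\in S\}$ and
$$\Seg(S)=\{x\boxplus ty:x,y\in S,\ t\in[0,1]\}.$$

\begin{lem}\label{homog}
Let $\emptyset\neq S\subset\Real^n$. Then $\gen{\hat S}=\{t\hat x:t\in[0,1],\ x\in\Bs[S]\}$. If $\hat z$ has a formula of depth $h$ over $\hat S$, then $z\in\Seg^h(S)$. If $0\in\Bs[S]$, then $\Bs[S]=\gen S$.
\end{lem}
\begin{pf}
Let $0\leq s\leq t$ with $t>0$, and $w=x\boxplus(s/t)y$. Then $t\hat x\boxplus s\hat y=t\hat w$. The first two claims follow by induction. The last follows from $0\boxplus tx=tx$.
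\end{pf}

\begin{lem}\label{glue}
Let $Y\subset Q_I$ and $z\in Q_I$. Each of the following conditions implies $z\in\gen Y$.

\noindent$(a)$ $I=V\sqcup U$, the set $\gen Y$ contains two corners $b^+,b^-$ that agree with $z$ on $V$ and are opposite on $U$, and $z_U\in\gen{Y_U}$.

\noindent$(b)$ $I=B\sqcup B'$, the set $\gen Y$ contains four corners $(\pm b_B,\pm b_{B'})$, and $z_B\in\gen{Y_B}$, $z_{B'}\in\gen{Y_{B'}}$.
\end{lem}
\begin{pf}
$(a)$ Take $w\in\gen Y$ with $w_U=z_U$. Then $z=(b^+\boxplus b^-)\ls w$.

$(b)$ The vectors $p^\pm=(0,\pm b_{B'})$ are generated. If $w\in\gen Y$ and $w_B=z_B$, then $(p^+\ls w)\boxplus(p^-\ls w)=(z_B,0)$. In the same way $(0,z_{B'})$ is generated, and $z$ is the sum of these two vectors.
\end{pf}

\subsection{Corners and Monotone Vectors}

For $x\in Q_I$, let $\sigma(x)\in\{-1,0,1\}^I$ be obtained by replacing with $0$ the coordinates of modulus less than $1$. One has
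$$\sigma(x\boxplus y)=\sigma(x)\boxplus\sigma(y),\qquad \sigma(tx)=0\quad(0\leq t<1).$$
A {\bf literal} is a symbol $k$ or $-k$ with $k\in I$, and we set $x_{-k}=-x_k$. A {\bf test} is an unordered pair $\{\ell,\ell'\}$ of literals. It is a {\bf loop} if $\ell=\ell'$. A vector $x\in Q_I$ {\bf passes} this test if $x_\ell\boxplus x_{\ell'}=1$, or equivalently if $\sigma(x)_\ell+\sigma(x)_{\ell'}>0$. ``Logarithmic depth'' means depth at most $C\log(|I|+1)$, with $C$ an absolute constant.

\begin{lem}\label{major}
Let $Y\subset Q_I$.

\noindent$(a)$ A test passed by an element of $\gen Y$ is passed by a member of $Y$.

\noindent$(b)$ A corner $\gamma$ lies in $\gen Y$ if and only if every test passed by $\gamma$ is passed by a member of $Y$. It then has a formula of logarithmic depth.
\end{lem}
\begin{pf}
$(a)$ Since $\boxplus$ is odd and nondecreasing, it preserves the inequality $\sigma(x)_\ell\leq-\sigma(x)_{\ell'}$. So do the scalars.

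$(b)$ Necessity is $(a)$. For sufficiency, normalize $\gamma=\one$. For each $B\subset I$ we generate a vector equal to $1$ on $B$. If $|B|=1$, use the loop. If $B=\{i,j\}$, let $y$ pass $\{i,j\}$, say with $y_i=1$ and $y_j>-1$. Take $w\in Y$ with $w_j=1$. Then $y\ls w$ is suitable.

If $|B|\geq3$, divide $B$ into three parts whose sizes differ by at most one. By induction we get $x,y,w$, equal to $1$ on the three unions of two parts. At each coordinate of $B$, the three pairwise sums lie in $\{0,1\}$ and one of them is $1$. Hence
$$\big((x\boxplus y)\boxplus(y\boxplus w)\big)\boxplus(x\boxplus w)$$
equals $1$ on $B$. Each union has at most $\frac45|B|$ elements, which bounds the depth.
\end{pf}

A family $Y\subset Q_I$ defines a preorder on $I$:
$$i\preceq_Yj\iff\sigma(y)_i\leq\sigma(y)_j\ \text{ for all }y\in Y.$$
This says that no member of $Y$ passes $\{i,-j\}$. For any preorder $\preceq$ on $I$, let $M(\preceq)$ be the set of {\bf monotone} vectors, those $x\in Q_I$ with $x_i\leq x_j$ whenever $i\preceq j$. It contains $\pm\one$ and defines the preorder $\preceq$. Its restriction to $B\subset I$ is the set of monotone vectors of the induced preorder.

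A {\bf split} of $\preceq$ is a partition of $I$ into nonempty sets $B,B'$ such that no element of $B$ is comparable with an element of $B'$. The four corners $(\pm\one_B,\pm\one_{B'})$ are then monotone.

\begin{lem}\label{mono}
For $Y\subset Q_I$ one has $M(\preceq_Y)\subset\gen{Y\cup\{\one,-\one\}}$. The monotone vectors in $\{-1,0,1\}^I$ have formulas of logarithmic depth.
\end{lem}
\begin{pf}
A test passed by a monotone corner is either passed by $\one$ or $-\one$, or is $\{i,-j\}$ with $i\not\preceq_Yj$. So Lemma \ref{major} applies to monotone corners. A monotone $\rho\in\{-1,0,1\}^I$ is the sum of the monotone corners $\rho\ls\one$ and $\rho\ls(-\one)$.

Finally, let $x$ be monotone. For each nonzero value $\mu$ among the $|x_k|$, put $\rho^\mu_k=\mathrm{sign}(x_k)$ if $|x_k|\geq\mu$, and $\rho_k^\mu=0$ otherwise. These vectors are monotone, and $x$ is the sum of the $\mu\rho^\mu$ with any bracketing.
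\end{pf}

\subsection{Two Properties of Cancellation}

The first property shows that cancellation always produces opposite corners.

\begin{prop}\label{frame}
Let $X$ be finite and $z\in\gen X$. There is a reweighting $Y$ of $X$ with $z\in\gen Y$ and with the following property. Put $u=u(Y)$ and $U=\{k:|z_k|<u_k\}$. Then $\gen Y$ contains vectors $b^+,b^-$ with $|b^\pm|=u$ that are opposite on $U$ and agree with $z$ outside $U$.
\end{prop}
\begin{pf}
Fix a formula for $z$. Give each $x\in X$ the largest weight it has in a leaf, or $0$ if it does not occur. This defines $Y$, and all nodes have values in $\gen Y$. Normalize $u_U=\one$ and put $\Sigma=\{\sigma(w_U):w\in\gen Y\}$. This set contains $0$ and is stable under $\boxplus$, hence under $\ls$.

Choose $\beta$ with $\pm\beta\in\Sigma$ and with maximal support. Suppose that $N=\{k\in U:\beta_k=0\}$ is nonempty. Then $\sigma(w_N)$ is nonzero at some leaf $w$, and is zero at the root. So it is zero at some node and nonzero at a child of that node. The two children give $\rho,\rho'\in\Sigma$ with $\rho_N=-\rho'_N\neq0$. Now $\beta\ls\rho$ and $(-\beta)\ls\rho'$ are opposite elements of $\Sigma$ with larger support, a contradiction.

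Thus $\beta$ is a corner of $Q_U$. Take $w^\pm\in\gen Y$ with $w^\pm_U=\pm\beta$, and put $b^\pm=z\ls w^\pm$.
\end{pf}

The second property allows us to shrink the box until it touches $z$ or the preorder splits. For finite $X\subset Q_I$ and $0<\mu\leq1$, put
$$X^\mu=\Big(\frac{x}{\max\{\mu,\|x\|\}}\Big)_{x\in X}.$$
Then $\mu X^\mu$ is a reweighting of $X$, and $X$ is a reweighting of $X^\mu$. The preorder of $X^\mu$ depends only on which members of $X$ satisfy $\|x\|\geq\mu$. Hence the number $\nu$ below exists, and is $\|z\|$ or one of the $\|x\|$.

\begin{prop}\label{trunc}
Let $X\subset Q_I$ be finite and $0\neq z\in Q_I$. Let $\nu$ be the largest $\mu\in[\|z\|,1]$ such that $\mu=\|z\|$ or $\preceq_{X^\mu}$ has a split. Then $z\in\gen X$ if and only if $z/\nu\in\gen{X^\nu}$.
\end{prop}
\begin{pf}
The sets $D_\mu=\mu\gen{X^\mu}$ increase with $\mu$ and lie in $\gen X$. It suffices to show that every $w\in\gen X$ lies in $D_{\max\{\nu,\|w\|\}}$. We argue by induction on a formula. The claim is clear for leaves.

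Let $w=w'\boxplus w''$ and $\mu=\max\{\nu,\|w'\|,\|w''\|\}$. Then $w',w'',w\in D_\mu$, and we are done unless $\mu>\max\{\nu,\|w\|\}$. In that case $\sigma(w'/\mu)=-\sigma(w''/\mu)\neq0$. By Lemma \ref{major}.$a$, both vectors are monotone for $\preceq_{X^\mu}$. Since this preorder has no split, they are constant. Hence $w'=-w''=\pm\mu\one$, and $w=0$.
\end{pf}

\section{Description of the Convex Hull}

\subsection{Frames and Sectors}

\begin{defn}
A {\bf frame} at $z\in\Real^I$ is a pair $(b,\delta)$ as follows. The vector $b\in\Real^I$ satisfies $b_k=z_k$ or $|b_k|>|z_k|$ for each $k$. Put
$$J=\{k:b_k\neq0\},\quad U=\{k:|b_k|>|z_k|\},\quad V=J\setminus U,\quad \zeta=(z_k/b_k)_{k\in J}.$$
The map $\delta:U\times U\to[0,1]$ is symmetric and satisfies
\begin{equation}\label{ultra}
\delta(i,i)=|\zeta_i|,\qquad\delta(i,j)\leq\max\{\delta(i,k),\delta(k,j)\}.
\end{equation}
\end{defn}

Note that \eqref{ultra} gives $|\zeta_i|\leq\delta(i,k)$. Put $\epsilon=(\one_V,-\one_U)$. A {\bf reduction} of $x\in\Real^I$ is a vector $y=(tx_k/b_k)_{k\in J}$, where $t\in[0,1]$ and $t|x|\leq|b|$. Each of the following conditions defines a {\bf sector} of the frame, namely the set of those $x$ that have a reduction $y$ satisfying it.

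\begin{itemize}
\item[(S1)] For given $i,j\in J$: $\ y_i\boxplus y_j=1$.
\item[(S2)] For given $i,j\in J$: $\ \epsilon_iy_i\boxplus\epsilon_jy_j=1$.
\item[(S3)] For given $i,j\in U$ such that $\zeta_i>\zeta_j$ or $\delta(i,j)>\max\{|\zeta_i|,|\zeta_j|\}$:
$$y_i\boxplus(-y_j)=\delta(i,j),\qquad|y_k|\leq\max\{\delta(i,j),\delta(i,k)\}\ \text{ for all }k\in U.$$
\end{itemize}
A frame has at most $2|I|^2$ sectors.

\begin{thm}\label{sector}
Let $X$ be any subset of $\Real^I$. Then $z\in\gen X$ if and only if $X$ meets all the sectors of some frame at $z$. In that case $z$ has a formula of logarithmic depth. In particular, $z\in\Bs[S]$ if and only if $\hat S$ meets all the sectors of some frame at $\hat z$.
\end{thm}
\begin{pf}
{\it Necessity.} We may take $X$ finite. Apply Proposition \ref{frame} and put $b=b^+$. Normalizing by $b$ on $J$ turns $Y$ into a family of reductions that generates $\one$, $\epsilon$ and $\zeta$. Lemma \ref{major}.$a$ gives (S1) and (S2). It remains to prove the following claim and apply it to $Y_U$ and $\zeta_U$.

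{\it If $Y\subset Q_B$ is finite and $\zeta\in\gen Y$, there is a symmetric $\delta:B\times B\to[0,1]$ satisfying \eqref{ultra} for which each condition {\rm(S3)}, with $B$ in place of $U$, holds for some $y\in[0,1]Y$.}

We use induction on $|B|$. If $\zeta=0$, take $\delta=0$. Otherwise apply Proposition \ref{trunc}. If $\delta$ is suitable for $(Y^\nu,\zeta/\nu)$, then $\nu\delta$ is suitable for $(Y,\zeta)$. So we may assume that $\preceq_Y$ has a split or that $\|\zeta\|=1$.

In the first case, define $\delta$ on each part by induction, and put $\delta=1$ between the parts. For $i,j$ in different parts, a member of $Y$ passes $\{i,-j\}$, which is (S3). For $i,j$ in the same part, the additional bounds are $|y_k|\leq1$.

In the second case, define $\delta$ by induction on $B'=\{k:|\zeta_k|<1\}$, and put $\delta=1$ on all other pairs. Pairs inside $B'$ are handled as before. Any other pair $(i,j)$ carries a condition only if $\zeta_i>\zeta_j$. Then $\zeta$ passes $\{i,-j\}$, and so does a member of $Y$.

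\medskip
{\it Sufficiency.} Let $Y\subset Q_J$ consist of one suitable reduction for each sector. We must generate $\zeta$. By Lemma \ref{major}, $\one$ and $\epsilon$ are generated. By Lemma \ref{glue}.$a$, it is enough to prove $\zeta_U\in\gen{Y_U}$. We now work on $U$, where $\pm\one$ are generated.

Fix $i$ with $\zeta_i\neq0$. For each value $\nu$ of $\delta(i,\cdot)$, let $B_\nu=\{k:\delta(i,k)\leq\nu\}$. Define two vectors $p_\nu^+,p_\nu^-$ on $B_\nu$ by
$$p^\pm_{\nu,k}=\begin{cases}0&\text{if }\delta(i,k)<\nu,\\ \mathrm{sign}(\zeta_k)&\text{if }|\zeta_k|=\nu,\\ \pm1&\text{otherwise.}\end{cases}$$
Let $p$ be one of them, and suppose $p_k>p_l$. If $|\zeta_k|$ or $|\zeta_l|$ equals $\nu$, then $\delta(k,l)=\nu$ and $\zeta_k>\zeta_l$. If not, exactly one of $\delta(i,k),\delta(i,l)$ equals $\nu$, and so $\delta(k,l)=\nu>\max\{|\zeta_k|,|\zeta_l|\}$. In both cases (S3) and \eqref{ultra} provide $y\in Y_U$ with $y_k\boxplus(-y_l)=\nu$ and
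\begin{equation}\label{bound}
|y_h|\leq\max\{\nu,\delta(i,h)\}\quad\text{for all }h\in U.
\end{equation}
The vectors $\pm\nu\one$ also satisfy \eqref{bound}. Apply Lemma \ref{mono} to the restrictions of all these vectors to $B_\nu$, divided by $\nu$. We obtain generated vectors $q_\nu^\pm$ that satisfy \eqref{bound} and equal $\nu p_\nu^\pm$ on $B_\nu$.

List the values as $\nu_1>\dots>\nu_r$ and put $q^\pm=q^\pm_{\nu_1}\ls\cdots\ls q^\pm_{\nu_r}$. Consider a coordinate $k$ with $\delta(i,k)=\nu$. There, the terms before $q_\nu^\pm$ vanish, this term has modulus $\nu$, and the later ones have modulus at most $\nu$. Hence $q_k^\pm=\nu p^\pm_{\nu,k}$. So $w^i=q^+\boxplus q^-$ satisfies $w^i_i=\zeta_i$ and $w^i_k\in\{0,\zeta_k\}$ for all $k$. The sum of the $w^i$, with any bracketing, is $\zeta_U$.

The construction has a bounded number of stages. Each has logarithmic depth, by Lemmas \ref{major} and \ref{mono} and by using balanced brackets for the long sums.
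\end{pf}

\begin{cor}\label{rounds}
There is an absolute constant $C$ such that $\Bs[S]=\Seg^h(S)$ for all $S\subset\Real^n$ and all $h\geq C\log(n+1)$.
\end{cor}

This follows from Lemma \ref{homog}. The order is optimal by Proposition \ref{lower} below, since a point of $\Seg^h(S)$ involves at most $2^h$ points of $S$.

\subsection{Topological and Polyhedral Properties}

We first put the description in recursive form.

\begin{lem}\label{rec}
Let $I\neq\emptyset$ and let $X\subset\Real^I$ be finite. Then $z\in\gen X$ if and only if there is a reweighting $Y$ with $|z|\leq u=u(Y)$ such that one of the following holds.

\noindent$(i)$ Some $u_k$ is zero, and $z_{I\setminus\{k\}}\in\gen{Y_{I\setminus\{k\}}}$.

\noindent$(ii)$ All $u_k$ are positive and, for the box $u$, the condition of Lemma \ref{glue}.$a$ holds with $V\neq\emptyset$, or that of Lemma \ref{glue}.$b$ holds with $B,B'\neq\emptyset$.
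\end{lem}
\begin{pf}
Only necessity needs proof. If $z=0$, take zero weights. Otherwise take $Y$ from Proposition \ref{frame}. We are done unless $U=I$. In that case normalize $b^\pm=\pm\one$ and apply Proposition \ref{trunc}. The reweighting $\nu Y^\nu$ has box $\nu\one$ and generates $z$ and $\pm\nu\one$. If $\|z\|=\nu$, use the corners $z\ls(\pm\nu\one)$. Otherwise use the split and Lemma \ref{mono}.
\end{pf}

A {\bf comparison} is an inequality $a\xi+a'\xi'\leq0$ or $a\xi+a'\xi'<0$, where $a,a'$ are real and each of $\xi,\xi'$ is a variable or the constant $1$. A set is {\bf elementary} if it is a finite union of sets defined by finitely many comparisons. Fourier-Motzkin elimination shows that projections of elementary sets are elementary.

\begin{thm}\label{closed}
For finite $X\subset\Real^I$, the set $G=\{(t,z):t\in[0,1]^X,\ z\in\gen{tX}\}$ is elementary and compact.
\end{thm}
\begin{pf}
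We use induction on $|I|$, the case $I=\emptyset$ being trivial. The relation $u=u(tX)$ is elementary. If all $u_k>0$, Lemma \ref{major} says that a corner $b$ of this box is generated exactly when, for all $i,j$, some $x\in X$ satisfies
$$\big(t_xx_i=b_i\text{ and }t_xx_j\neq-b_j\big)\quad\text{or}\quad\big(t_xx_j=b_j\text{ and }t_xx_i\neq-b_i\big).$$
So Lemma \ref{rec} and the induction hypothesis express $G$ as a projection of an elementary set.

Clearly $G$ is bounded. Let $(t^s,z^s)\in G$ tend to $(t,z)$. We may lower the weights and pass to a subsequence, so that $t^sX$ is itself the reweighting of Lemma \ref{rec}. Put $u^s=u(t^sX)$ and $u=u(tX)=\lim u^s$. If some $u_k=0$, then $z_k=0$, and we conclude by induction on $I\setminus\{k\}$.

Otherwise we may assume that the same case of $(ii)$ holds for all $s$, with the same partition and the same signs of corners. The conditions on proper subsets of $I$ pass to the limit by induction. It remains to see that a limit of generated corners is generated. After changing signs, we must show that $u^s\in\gen{t^sX}$ for all $s$ implies $u\in\gen{tX}$.

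Fix $i,j$. Along a subsequence, the tests $\{i,i\}$, $\{j,j\}$, $\{i,j\}$ are passed by the multiples of fixed members $x,x',x''$. In the limit, $t_xx_i=u_i$ and $t_{x'}x'_j=u_j$. If neither $t_xx$ nor $t_{x'}x'$ passes $\{i,j\}$, then $t_xx_j=-u_j$ and $t_{x'}x'_i=-u_i$. Hence
$$u_j^s\geq t^s_x|x_j|=u^s_i\,u_j/u_i,\qquad u_i^s\geq t^s_{x'}|x'_i|=u_j^s\,u_i/u_j.$$
So $u_i^s/u_j^s=u_i/u_j$ for all these $s$, and therefore $x_i''/u_i+x_j''/u_j>0$. By continuity, $t_{x''}\max\{x_i''/u_i,x_j''/u_j\}=1$. Thus $t_{x''}x''$ passes $\{i,j\}$, and Lemma \ref{major} applies.
\end{pf}

A {\bf closed tropical half-space} is a set
$$\big\{x\in\Real^n:\max_{0\leq i\leq n}a_i\hat x_i\geq\max_{0\leq i\leq n}(-a_i\hat x_i)\big\},\qquad(a_1,\dots,a_n)\neq0.$$

\begin{cor}\label{MW}
Let $A\subset\Real^n$ be finite and nonempty.

\noindent$(a)$ $\Bs[A]$ is compact. Its intersection with each closed orthant is the $\mathbb B$-convex hull of a finite subset of that orthant.

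\noindent$(b)$ $\Bs[A]$ is an intersection of finitely many closed tropical half-spaces.
\end{cor}
\begin{pf}
$(a)$ By Lemma \ref{homog} and Theorem \ref{closed}, $\Bs[A]$ is compact and elementary. We may take the orthant to be $\Real_+^n$. Passing to closures, the intersection is a finite union of nonempty bounded sets $P$ defined by weak comparisons.

The cone $\Real_+\hat P$ is closed and stable under coordinatewise minimum. For each coordinate $i$ that does not vanish identically on it, it therefore has a least element $g^i$ with $g^i_i=1$. Every $x\in P$ satisfies $\hat x=\max_i\hat x_ig^i$. Hence $P$ lies in the $\mathbb B$-convex hull of the finitely many points of $P$ that correspond to the $g^i$. Collecting these points for all $P$ proves $(a)$.

$(b)$ We use two results on TC-convexity. By \cite[Proposition 3.14]{lsk}, the TC-segment between $x$ and $y$ consists of the points $p=sx\ls ty$ and $q=ty\ls sx$, for $s,t\geq0$ with $\max\{s,t\}=1$, together with the ordinary segment $[p,q]$ whenever $p$ and $q$ differ in only one coordinate. By \cite[Theorems 6.5 and 6.6]{lsk}, the TC-hull of a finite set is a finite intersection of closed tropical half-spaces.

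Such a segment $[p,q]$ consists of the points $(p\boxplus q)\boxplus\theta p$ and $(p\boxplus q)\boxplus\theta q$ with $\theta\in[0,1]$. So $\Bs[A]$ is TC-convex. On an orthant the two convexities agree. Hence $\Bs[A]$ is the TC-hull of the union of the finite sets in $(a)$.
\end{pf}

\begin{expl}
The hull of a compact set need not be closed. Let
$$S=\{(-1,1,1)\}\cup\{(1,s-1,s+1):0\leq s\leq1\}.$$
For $0<s\leq 1$, the hull contains $(1,s-1,s+1)\ls(-1,1,1)=(1,1,s+1)$. In a formula for $(1,1,1)$, all leaves would have third coordinate at most $1$. They would lie in the cube, and none would pass $\{1,2\}$. This contradicts Lemma \ref{major}.$a$.
\end{expl}

\section{The Carath\'eodory Number}

The Carath\'eodory number $c_n$ is the least $c$ such that, for every $S\subset\Real^n$, each point of $\Bs[S]$ lies in the hull of at most $c$ points of $S$.

\subsection{A Lower Bound}

\begin{prop}\label{lower}
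For all $n\geq1$, $c_n\geq\binom n2+2$.
\end{prop}
\begin{pf}
The case $n=1$ is clear. For $n=2$, take $z=(1,1)$ and $A=\{(0,0),(2,0),(0,2)\}$.

Let $n=p+2\geq3$, and write points as $(x;x',x'')$ with $x\in\Real^p$. For $P\subset\{1,\dots,p\}$, let $\chi^P$ equal $1$ on $P$ and $-1$ elsewhere. Put $z=(\one;\frac12,\frac12)$. Let $A$ consist of $a^+=(-\one;1,-1)$, $a^-=(-\one;-1,1)$ and the points in the first column of this table:
$$\begin{array}{lll}
(\chi^{\{v,w\}};-1,-1)&\quad x_v+x_w\leq0&\quad(1\leq v<w\leq p)\\
(\chi^{\{v\}};0,-1)&\quad x_v+x'\leq0&\quad(1\leq v\leq p)\\
(\chi^{\{v\}};-1,0)&\quad x_v+x''\leq0&\quad(1\leq v\leq p)\\
a=(-\one;\frac12,\frac12)&\quad x'+x''\leq0.&
\end{array}$$
Then $|A|=\binom p2+2p+3=\binom n2+2$. Lemma \ref{major}, applied to $\hat A$, shows that $b^+=(\one;1,-1)$ and $b^-=(\one;-1,1)$ lie in $\Bs[A]$. Hence so does $z=(b^+\boxplus b^-)\ls a$.

Each inequality in the table defines a $\Bs$-convex set. It fails at $z$, and holds at every point of $A$ except the one on its line. So these points are all needed.

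The set of $y\in[-1,1]^n$ for which $\sigma(y',y'',y_1)$ is lexicographically nonpositive is $\Bs$-convex. It contains $A\setminus\{a^+\}$ but not $z$. So $a^+$ is needed, and by symmetry so is $a^-$.
\end{pf}

\subsection{Generating a Point from Opposite Corners}

For the upper bound we assign generators to pairs of coordinates. The generators of the two corners in Proposition \ref{frame} define a preorder, and will be counted against its incomparable pairs. The remaining generators are counted against the comparable pairs. Let $\kappa(\preceq)$ be the number of unordered pairs of distinct comparable elements.

\begin{prop}\label{inner}
Let $\preceq$ be a preorder on $B$, let $X\subset Q_B$ be finite, and let $z\in\gen X$. Then $z\in\gen{X'\cup M(\preceq)}$ for a subfamily $X'$ of $X$ with $|X'|\leq\kappa(\preceq)$.
\end{prop}
\begin{pf}
We use induction on $|B|$. The cases $|B|\leq1$ and $z=0$ are trivial. For a preorder with a split, apply the induction hypothesis to both parts and use Lemma \ref{glue}.$b$. Assume from now on that $\preceq$ has no split.

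For a subfamily $X_1$, let $\preceq_1$ be the intersection of $\preceq$ and $\preceq_{X_1}$. Lemma \ref{mono} gives
\begin{equation}\label{refine}
M(\preceq_1)\subset\gen{X_1\cup M(\preceq)}.
\end{equation}
By Proposition \ref{trunc}, we may replace $(X,z)$ with $(X^\nu,z/\nu)$. This leaves two cases.

\medskip
$(i)$ $\|z\|=1$. Put $\rho=\sigma(z)$ and $B'=\{k:\rho_k=0\}$. Whenever $i\preceq j$ and $\rho_i>\rho_j$, choose a member of $X$ that passes $\{i,-j\}$. The resulting family $X_1$ uses at most one member for each comparable pair not inside $B'$, and $\rho\in M(\preceq_1)$. By induction, at most one further member for each comparable pair inside $B'$ is needed to generate some $w$ with $w_{B'}=z_{B'}$. Then $z=\rho\ls w$.

\medskip
$(ii)$ $\preceq_X$ has a split. Let $X_1$ be minimal such that this partition is a split of $\preceq_1$. Call a pair {\it lost} if it is comparable for $\preceq$ but not for $\preceq_1$. The proposition is already known for $\preceq_1$. So, by \eqref{refine}, we are done if $|X_1|$ is at most the number of lost pairs.

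By minimality, we can attach to each $x\in X_1$ an {\it arc} $(i,j)$ across the split, such that $i\preceq j$ and $x$ is the only member of $X_1$ that passes $\{i,-j\}$. Pairs carrying an arc are lost. Call a pair {\it double} if it carries two arcs, and {\it spare} if it is lost and carries none. We want at least as many spare pairs as double pairs.

If $x\in X_1$ is not attached to the double pair $\{i,j\}$, then $\sigma(x)_i=\sigma(x)_j$. Hence the double pairs form a forest on $B$. We count isolated vertices among its trees. The vertices of a tree are equivalent for $\preceq$.

Let $\{i,j\}$ be double, and let $k\notin\{i,j\}$ be $\preceq$-comparable with $i$ and $j$. We claim that $\{k,i\}$ or $\{k,j\}$ is spare. Say $k$ and $i$ are on the same side of the split. Then $\{k,j\}$ is lost, so we may assume that it carries an arc, say $(k,j)$; the other direction is symmetric. The members $x,y$ attached to $(k,j)$ and $(i,j)$ satisfy
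$$\sigma(x)_k>\sigma(x)_j=\sigma(x)_i,\qquad\sigma(y)_i>\sigma(y)_j\geq\sigma(y)_k.$$
So $\{k,i\}$ is lost. It does not cross the split, and is therefore spare.

Suppose that there are at least two trees. A tree $T$ with $|T|\geq2$ has $|T|-1$ double pairs. The claim, applied to one fixed double pair, gives $|T|-2$ spare pairs inside $T$. Since $\preceq$ has no split, some other tree $T'$ is comparable with $T$. The claim gives $|T'|$ spare pairs between $T$ and $T'$, and we assign one to $T$. If $T'$ also needs one of these pairs, then $|T'|\geq2$, so there are enough. This gives the required count.

Suppose finally that $B$ is a single tree. Order each edge as $(i,j)$ with $z_i\geq z_j$, and let $X'$ consist of the members attached to these arcs. For such a member $x$, the vector $\sigma(x)$ is constant on each side of its edge, and larger on the side of $i$. If $z_k>z_l$, then $z$ decreases strictly along some edge of the path from $k$ to $l$, so $k\not\preceq_{X'}l$. Thus $z\in M(\preceq_{X'})\subset\gen{X'\cup\{\pm\one\}}$, and $|X'|=|B|-1\leq\kappa(\preceq)$.
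\end{pf}

\subsection{Generating the Corners}

We use a classical fact \cite{davis}. A minimal positive spanning set of a $d$-dimensional real space has at most $2d$ elements. If it has $2d$, it consists of $d$ pairs of opposite vectors, up to positive factors.

Let $J=V\sqcup U$ be nonempty. A family $\Sigma\subset\{-1,0,1\}^J$ is {\bf sufficient} if it generates $(\one_V,\beta)$ and $(\one_V,-\beta)$ for some $\beta\in\{-1,1\}^U$.

\begin{prop}\label{outer}
Let $\Sigma$ be a minimal sufficient family, normalized so that $\beta=\one$. Let $\preceq$ be the preorder of $\Sigma_U$, and put
$$E=|\Sigma|+\kappa(\preceq)-\binom{|J|}2.$$
Then one of the following holds.

\noindent$(a)$ $E\leq1$.

\noindent$(b)$ $E=2$, and $\gen\Sigma$ contains two opposite corners of $Q_J$.

\noindent$(c)$ $|J|\geq2$, $|V|\leq1$, and $\Sigma$ consists of one vector $\tau^\ell$ for each literal $\ell\in V\cup U\cup(-U)$. This vector has $\tau^\ell_\ell=1$ and vanishes at all coordinates of $U$ other than that of $\ell$.
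\end{prop}
\begin{pf}
Regard each element of $V$ as incomparable with all other coordinates. Call a test {\it required} if its literals both lie in $V\cup U$ or both lie in $V\cup(-U)$. By Lemma \ref{major}, every required test is passed by a member of $\Sigma$. A test is {\it private} to a member if no other member passes it and this one does. By minimality, every member has a private required test.

\medskip
{\it Step 1: choice of private tests.} Choose a representative in each equivalence class of $\preceq$. Let $R^+$ and $R^-$ be the sets of representatives of the minimal and of the maximal classes. Put
$$W=R^+\cap R^-,\qquad L=V\cup R^+\cup(-R^-).$$
A test is {\it admissible} if its literals lie in $L$, and it is a loop or joins two distinct incomparable coordinates.

In a private required test, replace each $k\in U$ by an element of $R^+$ below $k$, and each $-k$ by $-m$ with $m\in R^-$ above $k$. The new test is required and admissible. Any member that passes it passes the old test. So it is private to the same member.

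The class of an element of $W$ is incomparable with all other classes. Changing the signs of all coordinates in this class preserves $\preceq$, $L$ and admissibility, and all required tests are still passed. We call this a {\it flip}.

Consider the members whose private admissible tests all join two distinct coordinates of $W$. Such a member has a private test $\{k,j\}$ or $\{-k,-j\}$. After flipping the class of $k$, neither of these is required, so it has another one. Its private admissible tests thus meet at least two of the sets $\{e,-e\}$ formed by a test and its opposite. Each such set is met by at most two members. By Hall's theorem, these members can be given private admissible tests from distinct such sets. Give every other member a private admissible test that does not join two distinct coordinates of $W$.

We obtain a set $H$ of admissible tests in bijection with $\Sigma$. Each member passes exactly one test of $H$. Two tests of $H$ are opposite only if they are loops.

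\medskip
{\it Step 2: coordinates forced to vanish.} Attach to a test $\{\ell,\ell'\}$ the inequality $x_\ell+x_{\ell'}\leq0$. Let $K\subset\Real^J$ be the cone defined by the inequalities of $H$. Let $Z$ be the set of coordinates vanishing on $K$, and put $d=|Z|$. Both literals of such a coordinate occur in $H$, so $Z\subset W$. Let $H_Z$ consist of the tests of $H$ whose coordinates all lie in $Z$.

The inequalities of $H_Z$ alone force $x_Z=0$. Indeed, let $x_Z$ satisfy them, and take $y\in K$ with $y_k\neq0$ for all $k\notin Z$. Extending $x_Z$ by the values $N\,\mathrm{sign}(y_k)$, with $N$ large, gives a point of $K$.

So the linear forms of $H_Z$ positively span the dual of $\Real^Z$. They do so minimally, since their tests are private. Hence $|H_Z|\leq2d$, with equality only if $H_Z$ consists of the $2d$ loops on $Z$.

\medskip
{\it Step 3: the other coordinates.} Let $\ell$ be a literal whose coordinate is outside $Z$. An {\it anchor} at $\ell$ is a subset of $H$ of one of three kinds:
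\begin{itemize}
\item the loop at $\ell$;
\item a single test joining $\ell$ to a literal on $Z$;
\item a {\it fork}, formed by two tests $\{\ell,j\}$ and $\{\ell,-j\}$ with $j\notin Z$.
\end{itemize}
Together with $H_Z$, an anchor at $\ell$ forces $x_\ell\leq0$. A pair of distinct coordinates outside $Z$ carries at most two tests of $H$, and two such tests form a fork. Hence distinct anchors are disjoint. Also, $|H\setminus H_Z|$ is the number of anchors plus the number of pairs outside $Z$ that carry a test.

For each anchor $\alpha$ at $\ell$, there is $\tau^\alpha\in\Sigma$ with $\tau^\alpha_\ell=1$ whose test lies in $\alpha$. If $\alpha$ is a single test, take the member that passes it; this member vanishes on $Z$. If $\alpha$ is a fork, take any member that passes the loop at $\ell$.

Let $\alpha'\neq\alpha$ be an anchor at $\ell'$. Then $\tau^\alpha_{\ell'}\leq0$ and $\tau^{\alpha'}_\ell\leq0$. So $\ell\neq\ell'$. Moreover, if these literals both lie in $U$ or both lie in $-U$, their coordinates are incomparable. Neither $\ell'=-\ell$ nor $\{-\ell,-\ell'\}\in H$ is possible, since either would force $x_\ell=0$ on $K$.

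Next, $\{\ell,\ell'\}\notin H$. Otherwise the member $\tau$ that passes it has, say, $\tau_\ell=1$. So this test lies in $\alpha$, which is the fork $\{\ell,\pm\ell'\}$. It does not lie in $\alpha'$, so $\tau_{\ell'}=0$. But then $\tau$ passes both tests of the fork. Finally, $\{\ell,-\ell'\}\notin H$. Otherwise $\tau^\alpha$ would pass it, and $\alpha$ would again contain $\{\ell,\ell'\}$. Thus distinct anchors are at distinct coordinates, and no test of $H$ joins these coordinates.

Let $O$ be the set of coordinates outside the classes of the elements of $Z$. Put $o=|O|$ and $r=|J|-d-o$. Call a pair in $O$ {\it free} if it is incomparable and carries no test of $H$. Let $E_O$ be the number of anchors minus the number of free pairs. Let $s_0,s_+,s_-$ be the numbers of anchors at literals of $V$, $U$ and $-U$. With $\phi(s)=s-\binom s2\leq\min\{1,s\}$, we have shown that
$$E_O\leq\phi(s_0)+\phi(s_+)+\phi(s_-)-s_0(s_++s_-).$$
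In particular $E_O\leq\min\{2,o\}$. If $E_O=2$, then the following holds:
\begin{itemize}
\item[$(\star)$] $s_0=0$ and $s_+,s_-\geq1$. Each coordinate counted by $s_+$ is comparable with each one counted by $s_-$. Every free pair joins two coordinates that have anchors.
\end{itemize}

{\it Step 4: the count.} By Step 3, $E$ equals $|H_Z|+E_O$ minus the number of incomparable pairs not inside $O$. If $d=0$, then $E=E_O\leq2$. If $d\geq1$, the inclusion $Z\subset W$ gives at least $\binom d2+(d-1)r+(d+r)o$ such pairs. Hence
\begin{equation}\label{excess}
E\leq|H_Z|-\binom d2-(d-1)(r+o)-ro-(o-E_O).
\end{equation}

Suppose $V=\emptyset$. Then $\pm\one$ are generated, so $(a)$ or $(b)$ holds unless $E\geq3$. By \eqref{excess}, this requires $d\in\{2,3\}$, $|H_Z|=2d$ and $r=o=0$. Then $H$ consists of all the loops, which gives $(c)$.

Suppose $V\neq\emptyset$ and $d\geq1$. Then $o\geq1$, and $E\leq d+1-\binom d2\leq2$. If $E=2$, then $|H_Z|=2d$, $r=0$ and $E_O=o$. By $(\star)$, $E_O=2$ would require $o\geq3$. So $O=V=\{v\}$, and $H$ consists of the loops on $U$ and one further test, involving $v$. This gives $(c)$.

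It remains to treat $V\neq\emptyset$, $d=0$ and $E=2$. Let $\Lambda$ be the set of literals in $U$ that have an anchor. By $(\star)$, no coordinate with an anchor lies in $W$. Let $a\in\Lambda$ have anchor $\alpha$, and let $v\in V$. The pair $\{v,a\}$ is not free, and $-a,-v\notin L$. So the test $\{v,a\}$ lies in $H$ but not in $\alpha$. Hence $\tau^\alpha_v=-1$. Thus $\tau^\alpha$ passes $\{-v,-v'\}$ and $\{-v,a\}$ for all $v,v'\in V$.

Fix $a\in\Lambda$, and let $k\in R^+\setminus\Lambda$. This coordinate has no anchor and is incomparable with $a$. So $H$ contains $\{k,a\}$ or $\{-k,a\}$. In the second case $k\in W$, and a flip reduces it to the first. The member $\tau$ that passes $\{k,a\}$ does not pass $\{v,a\}$. So $\tau_k>\tau_v$, and $\tau$ passes $\{-v,k\}$.

The test $\{-v,k\}$ is now passed for all $v\in V$ and all $k\in R^+$, hence for all $k\in U$. By Lemma \ref{major}, $(-\one_V,\one_U)$ is generated. So is $(\one_V,-\one_U)$, and $(b)$ holds.
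\end{pf}

\subsection{The Exact Value}

\begin{thm}\label{cara}
For every $n\geq1$, the Carath\'eodory number of $\Bs$-convexity in $\Real^n$ is $\binom n2+2$.
\end{thm}
\begin{pf}
Only the upper bound remains. Let $A$ be a minimal finite set with $z\in\Bs[A]$, and suppose $|A|>\binom n2+2$. By Theorem \ref{closed}, there are weights $t$ of least sum with $\hat z\in\gen{t\hat A}$. Put $Y=t\hat A$. By the choice of $t$, the reweighting given by Proposition \ref{frame} is $Y$ itself. Some member $y^\circ$ has $y^\circ_0=1$.

Discard the coordinates where $u(Y)$ vanishes, and let $J\subset\{1,\dots,n\}$ be the remaining ones other than $0$. This set is nonempty, since otherwise $\hat z=y^\circ$. Normalize so that $u(Y)=\one$ and $J=V\sqcup U$, with $z_V=\one$ and $|z_k|<1$ on $U$.

Let $Y_0$ be a minimal subfamily of $Y$ such that the vectors $\sigma(y_J)$, $y\in Y_0$, form a sufficient family. Normalize $\beta=\one$, and let $\preceq$ be the corresponding preorder on $U$. By Lemmas \ref{major} and \ref{mono}, $Y_0$ generates $(\one_V,\pm\one_U)$ on $J$, and all of $M(\preceq)$ on $U$. By Proposition \ref{inner}, adding at most $\kappa(\preceq)$ members gives a subfamily $Y'$ that generates $z_U$ on $U$.

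By Lemma \ref{glue}.$a$, $Y'$ generates $z$ on $J$. If $w\in\gen{Y'}$ and $w_J$ is a corner, then $w\ls y^\circ=(1,w_J)$. So the same lemma gives
\begin{equation}\label{last}
\hat z\in\gen{Y'\cup\{y^\circ\}}.
\end{equation}
We now go through the cases of Proposition \ref{outer}.

In case $(a)$, \eqref{last} gives $|A|\leq|Y'|+1\leq\binom n2+2$, a contradiction.

In case $(b)$, $\gen{Y'}$ contains $(s,\gamma)$ and $(s',-\gamma)$ for a corner $\gamma$, and necessarily $s,s'>0$. Their sum is a positive multiple of $\hat0$. Let $A'\subset A$ correspond to $Y'$. By Lemma \ref{homog}, $0\in\Bs[A']$, and so $z\in\gen{A'}=\Bs[A']$. Since $|A'|\leq\binom n2+2$, this is again a contradiction.

In case $(c)$, let $y^\ell\in Y_0$ correspond to $\tau^\ell$. Consider a test with literals in $V\cup U\cup(-U)$ on two distinct coordinates. If it involves $v\in V$, it is passed by $y^v$. Otherwise it is passed by the vector $y^\ell$ of each of its literals. So all these tests, and all the required loops, are passed. This remains true if, for a single literal $\ell$ on $U$, we replace $y^\ell$ by any vector of the cube with $y_\ell=1$. For any such family the preorder on $U$ is equality. As in \eqref{last}, it therefore generates $\hat z$ together with $y^\circ$.

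In particular $Y=Y_0\cup\{y^\circ\}$. There is $k\in U$ such that $y^\circ$ is neither $y^k$ nor $y^{-k}$. This is clear if $|U|\geq2$. If $|U|=1$, then $n\geq2$ and $|Y_0|=3<|A|$, so $y^\circ\notin Y_0$.

If $|y^\circ_k|=1$, then $y^\circ$ can replace $y^k$ or $y^{-k}$, against the minimality of $A$. Otherwise, choose $\theta<1$ larger than $|z_k|$ and larger than $|y_k|$ for all members $y$ other than $y^{\pm k}$. Multiply $y^{\pm k}$ by $\theta$. After dividing the coordinate $k$ by $\theta$, we have a family of the same form, which still generates the point. This contradicts the minimality of $t$.
\end{pf}

\section{Relation to Mean Payoff Games}

All data in this section are $0$ or $\pm2^a$, with the integer $a$ written in binary. Consider the following problem.
\begin{itemize}
\item[(P)] Given finitely many inequalities $\max_cq_{kc}t_c\leq\max_cp_{kc}t_c$ with nonnegative coefficients, is there a solution $t\in\Real^m_+$ with $t_m>0$?
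\end{itemize}
By \cite[Theorem 3.2]{agg}, (P) is polynomially equivalent to deciding whether a given initial state of a mean payoff game is winning. In particular it lies in $\mathrm{NP}\cap\mathrm{coNP}$. Setting $t_m=1$, it covers Max-Times systems with constant terms.

We recall a standard argument. Given a solution, fix a maximizing term in each right-hand side. On the support of the solution, the logarithms then satisfy a system of difference constraints, and every solution of this system solves the original one. Let $\omega$ bound the absolute values of the exponents in the data. Shortest paths give a solution with the same support whose nonzero entries have ratios at most $2^{2\omega m}$.

If the solutions with $t_m=1$ form a nonempty bounded set, this set has a greatest element, since it is closed and stable under maximum. By the same argument, its nonzero entries are $2^a$ with $a$ an integer and $|a|\leq2\omega m$. So binary search finds it with polynomially many calls to (P).

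\subsection{Balanced Weights}

Fix $X=(x^1,\dots,x^m)$ in $\Real^I$ and $z\in\Real^I$. For $t\in[0,1]^m$, let $U(t)=\{k:u(tX)_k>|z_k|\}$. Let $\Gamma(t)$ be the graph on the literals of $U(t)$ whose edges are the tests, loops included, that no member of $tX$ passes in the box $u(tX)_{U(t)}$. Opposite literals are always adjacent.

Call $t$ {\bf balanced} if $\Gamma(t)$ is bipartite. By Lemma \ref{major}, this means that $tX$ generates two opposite corners on $U(t)$. They are given by the colour classes.

\begin{prop}\label{bal}
The balanced vectors are the projections of the solutions of a Max-Times system that is computable in polynomial time and has a nonempty bounded solution set.
\end{prop}
\begin{pf}
All unknowns are nonnegative, and $a^+=\max\{a,0\}$. Introduce unknowns $v_k=v_{-k}$ and, for every $c$ and every literal $\ell$, the inequalities
\begin{equation}\label{sys1}
t_c\leq1,\quad|z_\ell|\leq v_\ell,\quad t_c|x^c_\ell|\leq v_\ell,\quad v_\ell\leq\max\big\{|z_\ell|,\max_ct_c(x^c_\ell)^+\big\}.
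\end{equation}
They say that $t\in[0,1]^m$, that $v=\max\{|z|,u(tX)\}$, and that $\Gamma(t)$ has no loop. Let $\rho$ range over the ratios $|x_i^c/x_j^c|$ of nonzero entries, and put
$$F(\ell,\ell',\rho)=\max\big\{|z_\ell|,\ \rho|z_{\ell'}|,\ \max_ct_c(x^c_\ell\boxplus\rho x^c_{\ell'})^+\big\}.$$
Under \eqref{sys1}, we claim that
\begin{equation}\label{edge}
F(\ell,\ell',\rho)<v_\ell\iff\{\ell,\ell'\}\text{ is an edge of }\Gamma(t)\text{ and }\rho v_{\ell'}=v_\ell.
\end{equation}
The implication from right to left is immediate. Suppose $F<v_\ell$. Then $|z_\ell|<v_\ell$, so $t_cx_\ell^c=v_\ell$ for some $c$, and necessarily $\rho t_cx^c_{\ell'}\leq-v_\ell$. Hence $\rho v_{\ell'}\geq v_\ell>\rho|z_{\ell'}|$, and so $t_{c'}x^{c'}_{\ell'}=v_{\ell'}$ for some $c'$. If $\rho v_{\ell'}>v_\ell$, the term $c'$ would give $F>v_\ell$. Thus $\rho v_{\ell'}=v_\ell$, and no member passes the test. This proves \eqref{edge}. For every edge, the ratio $v_\ell/v_{\ell'}$ is among the $\rho$, as one sees on a member that passes the loop at $\ell$.

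Now introduce unknowns $w_{\lambda,\ell,s}$, for literals $\lambda,\ell$ and $0\leq s\leq2|I|$, subject to
\begin{align*}
&w_{\lambda,\lambda,0}=0,\qquad w_{\lambda,\ell,s}\leq v_\ell,\\
&w_{\lambda,\ell,s}\leq\max\{F(\ell,\ell',\rho),\ \rho\,w_{\lambda,\ell',s-1}\}\quad\text{for }s\geq1\text{ and all }\ell',\rho,\\
&v_\lambda\leq w_{\lambda,\lambda,s}\quad\text{for odd }s.
\end{align*}
In a solution, induction and \eqref{edge} give $w_{\lambda,\ell,s}<v_\ell$ whenever $\Gamma(t)$ has a walk of length $s$ from $\ell$ to $\lambda$. So $\Gamma(t)$ has no odd cycle.

Conversely, let $t$ be balanced. Put $w_{\lambda,\ell,s}=0$ if there is such a walk or if $(\ell,s)=(\lambda,0)$. Put $w_{\lambda,\ell,s}=v_\ell$ otherwise. By \eqref{edge}, this is a solution. Finally, all unknowns are bounded, and $t=0$ is balanced.
\end{pf}

\subsection{The Membership Problem}

\begin{thm}\label{mpg}
Deciding whether $z\in\Bs[A]$, for a finite set $A$, is equivalent to {\rm(P)} under polynomial-time Turing reductions. In particular, it lies in $\mathrm{NP}\cap\mathrm{coNP}$.
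\end{thm}
\begin{pf}
{\it Reduction to} (P). By Lemma \ref{homog}, it suffices to decide whether $z\in\gen X$ for a finite $X\subset\Real^I$. By Proposition \ref{bal}, there is a greatest balanced vector $t^*$, and calls to (P) compute it. The weights in Proposition \ref{frame} are balanced. Hence $z\in\gen X$ if and only if $z\in\gen Y$, where $Y=t^*X$.

Reject unless $|z|\leq u(Y)$, and discard the coordinates where $u(Y)$ vanishes. Let $U=U(t^*)$, let $V$ be its complement, and let $\pm\beta$ be the corners on $U$ given by a colouring of $\Gamma(t^*)$. If $z$ is generated, then so are $(z_V,\pm\beta)$, by taking left sums. Check these two corners with Lemma \ref{major}, and reject if one is not generated. By Lemma \ref{glue}.$a$, it remains to decide whether $z_U\in\gen{Y_U}$.

After normalization, we have an instance with $z$ and $Y$ in the cube and $\pm\one\in\gen Y$. We solve such instances recursively. If $z=0$, accept. Otherwise pass to $(Y^\nu,z/\nu)$ by Proposition \ref{trunc}; the vectors $\pm\one$ are still generated. If now $\|z\|=1$, check the corners $z\ls(\pm\one)$ as before, and continue on $\{k:|z_k|<1\}$. Otherwise continue on both parts of a split. Lemmas \ref{glue} and \ref{mono} justify these steps. There are $O(|I|)$ calls, and each level adds $O(1)$ bits to the exponents.

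\medskip
{\it Reduction from} (P). We may assume $p_{kc}q_{kc}=0$: replace $q_{kc}$ by $0$ if $q_{kc}\leq p_{kc}$, and replace $p_{kc}$ by $0$ otherwise. Multiply all exponents by $m+1$, and let $\omega$ bound their absolute values. Doubling every $p_{kc}$ then does not change the answer. Indeed, it adds at most $m$ to the weight of a simple cycle in a difference system, and that weight is a multiple of $m+1$.

Use one coordinate for each inequality $k$, and one more coordinate $*$. Let $e_k,e_*$ be the unit vectors. Define $x^c$ by $x^c_k=2p_{kc}-q_{kc}$, with $x^m_*=1$ and $x^c_*=0$ for $c\neq m$. Put
$$A=\{0\}\cup\{x^c\}_c\cup\{-e_k\}_k,\qquad z=\eta e_*,\qquad\eta=2^{-2\omega m-\omega-1}.$$
Then $\Bs[A]=\gen A$.

If (P) is solvable, it has a solution with $t_m=\eta$ and all $t_c\leq2^{-\omega-1}$. Let $w$ be the sum of the $t_cx^c$, with any bracketing. In each coordinate $k$, either all terms vanish or the largest modulus is attained only by positive terms. So $0\leq w_k\leq1$, while $w_*=\eta$. Adding the vectors $-w_ke_k$ one at a time gives $z$.

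Conversely, let $z\in\gen A$, and let $t_c$ be the weight of $x^c$ in Proposition \ref{frame}. Then $t_m>0$. Every $k$ with $u_k>0$ lies in $U$, so some member of the reweighting takes the value $+u_k$ there. Hence $\max_cq_{kc}t_c\leq\max_c2p_{kc}t_c$ for all $k$, and (P) is solvable.
\end{pf}

\end{document}
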